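\documentclass[twocolumn,prl]{revtex4-2}
\usepackage{amsmath}

\newcommand{\md}{\mathrm d}
\newcommand{\br}{\boldsymbol r}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bA}{\boldsymbol A}
\newcommand{\bB}{\boldsymbol B}
\newcommand{\bC}{\boldsymbol C}
\newcommand{\bF}{\boldsymbol F}
\newcommand{\D}{\mathcal D}
\newcommand{\Ws}{W_{\rm saved}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Optimal Short-Time Kicks Follow from an Energy Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blaber recently showed that an inertial system driven rapidly out of equilibrium needs delta-function kicks to minimize work. We give a shorter proof, for smooth momentum-independent forces and bounded moments. A kick turns a Gibbs state into the Gibbs state of a shifted energy, and the first law, written in terms of that energy, is an exact formula for the work saved relative to a quench. For Klein-Kramers dynamics this formula yields the optimal kick, its linear saving in the protocol duration, and the at most quadratic saving of bounded kick-free control. The need for kicks extends to active and quantum systems that start from a stationary state, have regular short-time averages, and whose bath does not act directly on position.
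\end{abstract}

\maketitle

The cheapest way to drive a small system in finite time is often singular. Minimum-work protocols for overdamped harmonic traps jump at both ends~\cite{Schmiedl2007}, and such jumps are a general feature of fast classical and quantum driving~\cite{Blaber2021,Rolandi2023}. Inertia makes the singularity stronger. Gomez-Marin, Schmiedl, and Seifert found that underdamped harmonic traps also call for an impulse at each end~\cite{Gomez2008}. Similar impulses arise in a moving trap with active forcing~\cite{Yao2026} and in numerical studies of open quantum systems~\cite{Tokieda2025}.

Blaber extended this picture to arbitrary potentials at short durations~\cite{Blaber2026}. He showed that kicks change the saved work from quadratic to linear in the duration, and that the best kick is the total change in force divided by twice the damping rate. His derivation expands the work of the jumps and of the kicks separately. The kick work involves second moments of the momentum, gradients of the kick field, and a correction to the closing kick, and most of these terms eventually cancel.

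In this letter we prove Blaber's result without generating those terms. We follow a single observable, the initial energy evaluated at the shifted momentum. The kicked state is a function of this observable, so at first only the bath can change its average. Energy balances were used for harmonic traps in Refs.~\cite{Gomez2008,Yao2026}. The shifted Gibbs distribution appears in Ref.~\cite{Blaber2026} and, earlier, in gauge-transformed shortcuts to isothermality~\cite{Li2023}. Our contribution is to use the shifted energy in the balance.

\textit{Klein-Kramers dynamics}---Take a system with energy $H_\lambda=|\bp|^2/2m+V_\lambda(\br)$ and force $\bF_\lambda=-\nabla V_\lambda$, where $\lambda$ stands for any number of control parameters. In the Klein-Kramers equation, the average of an observable $h(\br,\bp)$ evolves as
\begin{align}
\frac{\md}{\md t}\av{h}_t=\av{\{h,H_{\lambda(t)}\}+\D h}_t \ . \label{eq:dyn}
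\end{align}
Here $\{f,g\}=\nabla_{\br}f\cdot\nabla_{\bp}g-\nabla_{\bp}f\cdot\nabla_{\br}g$, and
\begin{align}
\D=-\xi\,\bp\cdot\nabla_{\bp}+m\xi\beta^{-1}\nabla_{\bp}^2 \label{eq:bath}
\end{align}
describes a bath with damping rate $\xi>0$ and inverse temperature $\beta$. The control must go from $\lambda_0$ to $\lambda_{\rm f}$ in a time $\Delta t$. We label quantities at these endpoints by $0$ and ${\rm f}$, and set $\Delta V=V_{\rm f}-V_0$ and $\Delta\bF=\bF_{\rm f}-\bF_0$. The initial state is $e^{-\beta H_0}/Z$, with averages $\av{\cdots}_0$.

A protocol opens with a kick $\bp\to\bp+\bA(\br)$, follows a path $\lambda(t)$ in a fixed compact set, and closes with a kick $\bp\to\bp-\bB(\br)$. The path may jump, and a kick-free protocol has $\bA=\bB=0$. This class contains the $\delta$-STEP of Ref.~\cite{Blaber2026}, in which $\lambda$ is constant between the kicks. We write $\av{\cdots}_+$ for averages just after the opening kick and $\av{\cdots}_{\Delta t}$ for averages just before the closing one.

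The mean work $W$ is the energy supplied by the kicks and by changing $\lambda$. By Eq.~\eqref{eq:dyn} the only other source of energy is the bath, which supplies the power $\av{\D H_\lambda}_t$. An instantaneous quench costs $\av{\Delta V}_0$, so the saved work is $\Ws=\av{\Delta V}_0-W$.

To give the error terms a meaning, we assume that the potentials and kicks are smooth with polynomially bounded derivatives, and that the moments of $(\br,\bp)$ are bounded, all uniformly as $\Delta t\to0$. The right side of Eq.~\eqref{eq:dyn} is then bounded for every $h$ used below, so
\begin{align}
\av{h}_t=\av{h}_++\mathcal O(t) \ . \label{eq:cont}
\end{align}
If $h$ contains $\lambda$ as a parameter, this holds uniformly in that parameter.

The result of Ref.~\cite{Blaber2026} has three parts.

(i) Without kicks, $\Ws=\mathcal O(\Delta t^2)$.

(ii) With kicks, $\Ws=-\av{|\bA-\bB|^2}_0/2m+\mathcal O(\Delta t)$, so the two kicks must agree at leading order. If $\bB=\bA+\Delta t\,\bB_1$, with $\bB_1$ as regular as the kicks, then for every path $\lambda(t)$
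\begin{align}
\Ws=\frac{\Delta t}{m}\av{\bA\cdot\Delta\bF-\xi|\bA|^2}_0+\mathcal O(\Delta t^2) \ . \label{eq:main}
\end{align}

(iii) The linear term has a unique maximum, at which
\begin{align}
\bA^*=\frac{\Delta\bF}{2\xi} \ , \quad
\Ws^*=\frac{\av{|\Delta\bF|^2}_0}{4m\xi}\Delta t+\mathcal O(\Delta t^2) \ . \label{eq:opt}
\end{align}
Unless $\Delta\bF\equiv0$, a kick-free protocol therefore obtains only a fraction $\mathcal O(\Delta t)$ of this saving.

\textit{Short-time kicks from the first law}---Begin with $\bB=\bA$, and define the shifted energy
\begin{align}
K(\br,\bp)=H_0\big(\br,\bp-\bA(\br)\big) \ .
\end{align}
The opening kick produces the density $e^{-\beta K}/Z$, so the initial energy $\av{H_0}_0$ equals $\av{K}_+$. The closing kick sends the point $(\br,\bp)$ to one with final energy $H_{\rm f}(\br,\bp-\bA)=K+\Delta V$. The first law for the whole protocol is thus
\begin{align}
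W=\av{K+\Delta V}_{\Delta t}-\av{K}_+-\int_0^{\Delta t}\!\md t\,\av{\D H_\lambda}_t \ .
\end{align}
Subtract this from $\av{\Delta V}_0=\av{\Delta V}_+$ and apply Eq.~\eqref{eq:dyn} to $K+\Delta V$. This gives the exact formula
\begin{align}
\Ws=\int_0^{\Delta t}\!\!\md t\av{\frac{\bp\cdot\Delta\bF}{m}+\D(H_\lambda-K)+\{H_\lambda,K\}}_t . \label{eq:exact}
\end{align}

By Eq.~\eqref{eq:cont}, averaging in the state $e^{-\beta K}/Z$ instead changes the integral by $\mathcal O(\Delta t^2)$. In that state the positions have their equilibrium distribution and the mean momentum at $\br$ is $\bA(\br)$. The first term therefore gives $\av{\bA\cdot\Delta\bF}_0/m$. Since $H_\lambda-K$ is $\bp\cdot\bA/m$ plus a function of position, the second term is $-\xi\,\bp\cdot\bA/m$ and gives $-\xi\av{|\bA|^2}_0/m$. The third term gives zero, because
\begin{align}
e^{-\beta K}\{H_\lambda,K\}=-\beta^{-1}\{H_\lambda,e^{-\beta K}\} \label{eq:liouville}
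\end{align}
is a phase-space divergence (Liouville's theorem). This proves Eq.~\eqref{eq:main} for $\bB=\bA$, and the case $\bA=0$ is (i).

A general closing kick is $-\bA$ followed by $\bC=\bA-\bB$. The second step adds the kinetic energy
\begin{align}
\frac{\av{\bC\cdot(\bp-\bA)}_{\Delta t}}{m}+\frac{\av{|\bC|^2}_{\Delta t}}{2m} \label{eq:mismatch}
\end{align}
to the work. We have $\av{\bC\cdot(\bp-\bA)}_+=0$, so by Eq.~\eqref{eq:cont} this cost is $\av{|\bC|^2}_0/2m+\mathcal O(\Delta t)$. When $\bC=-\Delta t\,\bB_1$, both terms are $\mathcal O(\Delta t^2)$. This proves (ii). Finally, (iii) follows from
\begin{align}
\bA\cdot\Delta\bF-\xi|\bA|^2=\frac{|\Delta\bF|^2}{4\xi}-\xi\left|\bA-\frac{\Delta\bF}{2\xi}\right|^2 , \label{eq:square}
\end{align}
and the proof is complete.

\textit{Affine control and barrier crossing}---If the force is affine in $\lambda$, the optimal kicks are delivered by adding $(\lambda_{\rm f}-\lambda_0)[\delta(t)-\delta(t-\Delta t)]/2\xi$ to the control. Compare them with the linear ramp, $\bF_\lambda=\bF_0+s\Delta\bF$ with $s=t/\Delta t$. For the ramp $K=H_0$, and the integrand of Eq.~\eqref{eq:exact} is $(1-s)\av{\bp\cdot\Delta\bF}_t/m$. Because the initial state is stationary at $s=0$, Eqs.~\eqref{eq:dyn} and \eqref{eq:cont} give $\md\av{\bp\cdot\Delta\bF}_t/\md t=s\av{|\Delta\bF|^2}_0+\mathcal O(t)$. Integrating twice,
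\begin{align}
\Ws^{\rm ramp}=\frac{\av{|\Delta\bF|^2}_0}{24m}\Delta t^2+\mathcal O(\Delta t^3) \ .
\end{align}
For $\Delta\bF\not\equiv0$ the ratio $\Ws^*/\Ws^{\rm ramp}$ thus diverges as $6/(\xi\Delta t)$, the value found for a translated trap in Ref.~\cite{Blaber2026}.

The example simulated there is a trap $k(x-\lambda)^2/2$ dragged across a quartic double well. It satisfies our assumptions. The difference $F_\lambda-F_0=k(\lambda-\lambda_0)$ is bounded, so $E=1+\beta H_0$ obeys $\{E^n,H_\lambda\}+\D E^n\le c_nE^n$ for constants $c_n$, and Gr\"onwall's inequality bounds all moments. The optimal kick is $k(\lambda_{\rm f}-\lambda_0)/2\xi$ for any barrier height.

\textit{Discussion}---Each term of Eq.~\eqref{eq:exact} explains one feature of the result. The first is the gain from moving along the change in force, and it starts from zero unless there is a kick. The second is the frictional price of that motion. The third contains every derivative of the kick field and all explicit dependence on the intermediate control. Its initial average vanishes, which accounts for the cancellations in Ref.~\cite{Blaber2026}.

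We used an equilibrium start, momentum-independent forces, and a bath that acts only on momentum. For conservative kicks, stationarity can replace the Gibbs form of the initial state, and this covers active and quantum systems (Supplemental Material I). Like Ref.~\cite{Blaber2026}, the argument above compares protocols with kicks at the two ends. As an addition, Supplemental Material II shows from the second law that further kicks or diverging forces cannot improve on Eq.~\eqref{eq:opt} in Klein-Kramers dynamics, as long as the density is regular and its moments stay bounded.

\onecolumngrid
\clearpage
\begin{center}
\textbf{\large Supplemental Material}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{I. Active and quantum dynamics}

We keep Eq.~\eqref{eq:dyn}, but let $\D$ be any linear operator that annihilates functions of position, as in Ref.~\cite{Blaber2026}. For a quantum system, $\{f,g\}$ means $[f,g]/i\hbar$, and products of $\bp$ with functions of $\br$ are symmetrized. Kicks derive from potentials, $\bA=\nabla\phi$ and likewise for $\bB$. They are then canonical maps, or unitaries $e^{i\phi/\hbar}$, and preserve brackets. The initial state need not be thermal. We require that it be stationary without driving,
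\begin{align}
\av{\{h,H_0\}+\D h}_0=0 \ , \label{eq:stat}
\end{align}
at $t=0$ and for $h$ at most linear in $\bp$. We also assume that the averages in Eqs.~\eqref{eq:exact} and \eqref{eq:mismatch} obey Eq.~\eqref{eq:cont}, which the short-time expansion of Ref.~\cite{Blaber2026} presupposes too.

Equation~\eqref{eq:exact} holds unchanged, since its derivation used only the momentum shift, the first law, and $\D\Delta V=0$. Taking $h=g(\br)$ in Eq.~\eqref{eq:stat} gives $\av{\bp\cdot\nabla g}_0=0$. Hence $\av{\bp\cdot\Delta\bF}_+=\av{\bA\cdot\Delta\bF}_0$ and $\av{\bC\cdot(\bp-\bA)}_+=0$, as before.

It remains to replace Eq.~\eqref{eq:liouville}. The substitution $\bp\to\bp+\bA$ turns $K$ into $H_0$, and turns $H_\lambda$ into $H_0+X$, where $X$ is $\bp\cdot\bA/m$ plus a function of position. By Eq.~\eqref{eq:stat},
\begin{align}
\av{\{H_\lambda,K\}}_+=\av{\{X,H_0\}}_0=-\av{\D X}_0=-\frac1m\av{\D(\bp\cdot\bA)}_0 \ .
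\end{align}
Statements (i) and (ii) therefore hold, with Eq.~\eqref{eq:main} replaced by
\begin{align}
\Ws=\frac{\Delta t}{m}\Big(\av{\bA\cdot\Delta\bF}_0-R[\bA]\Big)+\mathcal O(\Delta t^2) \ , \qquad
R[\bA]=\av{\D(\bp\cdot\bA)}_0-\av{\D(\bp\cdot\bA)}_+ \ . \label{eq:general}
\end{align}
The path $\lambda(t)$ has dropped out, so at this order a $\delta$-STEP does as well as any protocol with the same kicks. For $\bA=\epsilon\Delta\bF$ we have $R=o(\epsilon)$, provided $\av{\D(\bp\cdot\Delta\bF)}_+$ is continuous in $\epsilon$. If $\Delta\bF\not\equiv0$, a small fixed $\epsilon>0$ then gives a positive saving linear in $\Delta t$, and beats every kick-free protocol at short durations. (Should $\D$ depend on $\lambda$, hold $\lambda=\lambda_0$ between the kicks to reach the same conclusion. Statement (i) is unaffected, because $\D$ drops out of Eq.~\eqref{eq:exact} when $\bA=0$.)

For quantum Brownian motion with the Caldeira-Leggett dissipator~\cite{Caldeira1983},
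\begin{align}
\D h=-\sum_j\left(\frac{i\xi}{2\hbar}\big(p_j[h,r_j]+[h,r_j]p_j\big)+\frac{m\xi}{\beta\hbar^2}\big[r_j,[r_j,h]\big]\right) ,
\end{align}
the relation $[\bp\cdot\bA,r_j]=-i\hbar A_j$ gives $\D(\bp\cdot\bA)=-\xi\,\bp\cdot\bA$. Thus $R=\xi\av{|\bA|^2}_0$, and the optimum is again Eq.~\eqref{eq:opt}.

For a generalized Langevin equation with active noise, write the bath force as $-\xi\bp+\boldsymbol b(t)$ plus white noise of strength $D\ge0$. Here $\xi\ge0$ is the instantaneous part of the friction, and $\boldsymbol b$ collects the memory integral and the colored thermal and active noises. It\^o's formula gives Eq.~\eqref{eq:dyn} with $\D=(\boldsymbol b-\xi\bp)\cdot\nabla_{\bp}+D\nabla_{\bp}^2$, where averages now include the noise history. Condition~\eqref{eq:stat} holds in a steady state, and also for a Gibbs state when $\boldsymbol b(0)$ is independent of it with mean zero. A kick leaves $\boldsymbol b(0)$ unchanged, so once more $R=\xi\av{|\bA|^2}_0$.

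In this case the regularity assumption can be relaxed to bounded moments and mean-square continuity of $\boldsymbol b$ at $t=0$, uniformly in the protocol. Equation~\eqref{eq:cont} then holds for functions of $(\br,\bp)$, and the only other average, $\av{\boldsymbol b\cdot\bA}_t$, is continuous by the Cauchy-Schwarz inequality. Statement (i) is unchanged, and the error in Eq.~\eqref{eq:general} becomes $o(\Delta t)$. For $\xi>0$ the best kick is $\Delta\bF/2\xi$. For $\xi=0$ kicks still give a linear saving, but its coefficient is unbounded in $\bA$, so first order does not select their size.

\section*{II. Upper bound for arbitrary protocols}

Return to Klein-Kramers dynamics, and allow forces of any size and finitely many kicks at any times. Assume that the density $\Pi$ is smooth and positive, with finite entropy $S=-\av{\ln\Pi}$ and no boundary terms under integration by parts. Put $\bu=\bp+m\beta^{-1}\nabla_{\bp}\ln\Pi$, so that the bath contributes $\xi\nabla_{\bp}\cdot(\bu\Pi)$ to $\partial_t\Pi$. Hamiltonian motion and kicks preserve phase-space volume and release no heat. The released heat $Q$ and the entropy therefore change at the rates $\dot Q=(\xi/m)\av{\bu\cdot\bp}_t$ and $\dot S=\xi\av{\bu\cdot\nabla_{\bp}\ln\Pi}_t$. Together they give the standard entropy production~\cite{Spinney2012},
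\begin{align}
Q+\beta^{-1}\Delta S=\frac{\xi}{m}\int_0^{\Delta t}\md t\,\av{|\bu|^2}_t \ .
\end{align}

The initial Gibbs state minimizes $\av{H_0}-\beta^{-1}S$, so the first law implies $W\ge\av{\Delta V}_{\Delta t}+Q+\beta^{-1}\Delta S$. Also $-m\,\md\av{\Delta V}_t/\md t=\av{\bp\cdot\Delta\bF}_t=\av{\bu\cdot\Delta\bF}_t$. With Eq.~\eqref{eq:square} we obtain
\begin{align}
\Ws\le\frac1m\int_0^{\Delta t}\md t\,\av{\bu\cdot\Delta\bF-\xi|\bu|^2}_t\le\frac{1}{4m\xi}\int_0^{\Delta t}\md t\,\av{|\Delta\bF|^2}_t \ . \label{eq:bound}
\end{align}
The idea of bounding a current by the entropy production in this way is taken from Refs.~\cite{Dechant2018,Dechant2019}.

The last average is continuous across kicks. Its time derivative, $\av{\bp\cdot\nabla|\Delta\bF|^2}_t/m$, does not contain the applied force. For any family of protocols with bounded moments, the right side of Eq.~\eqref{eq:bound} is therefore $\av{|\Delta\bF|^2}_0\Delta t/4m\xi+\mathcal O(\Delta t^2)$, which the kicks in Eq.~\eqref{eq:opt} attain. For a translated harmonic trap in a static landscape $\Delta\bF$ is constant, and $\Ws\le|\Delta\bF|^2\Delta t/4m\xi$ holds at every duration.

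\end{document}
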